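\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimax Limits of Exploiting Stationarity \\ in Gaussian Graphical Granger Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulatory effects among $p$ genes are often estimated from $n$ replicates of a time course of length $T$, by regressing the last time point on the earlier ones. If the process is stationary, the earlier time points are informative as well, and one may hope to gain a factor of nearly $T$. We determine the worst-case gain for stationary Gaussian autoregressions in which variances are at most one, the innovation covariance is at least $\nu I$ with $\nu\le1/2$, and each gene has at most $k$ regulators, where $3\le k\le p$. Suppose that $k$ and $\nu$ are fixed and all $T-1$ lags are allowed. Then order $(T/\log T+\log p)/\epsilon$ replicates are necessary and sufficient to predict a given gene with a small relative excess error $\epsilon$. Stationarity thus saves a factor of order $\log T$ in the cost of the lags, and no more. We also obtain the minimax rate, up to universal constants, for every $k$ and $\nu$ in this range and every truncation order, once $n$ exceeds a constant multiple of an explicit effective dimension. The lower bound comes from a feedback network that confines most of the information on short lags to the end of the series. The upper bound is attained by a non-convex constrained least squares estimator.
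\end{abstract}

\section{Introduction}\label{intro}

Time course experiments are a main source of information on gene regulation. In a typical design, $p$ genes are measured at $T$ time points in each of $n$ independent replicates. Following \citet{granger1969}, one gene is said to regulate another if its past helps to predict the other. The sizes, signs and delays of these effects are the coefficients of a vector autoregressive (VAR) model of some order $d$.

\citet{sm2010} introduced the truncating lasso for this design. Their estimator regresses the last time point on up to $d=T-1$ earlier ones, and discards the lags that appear to be inactive. Their consistency theorem bounds the conditional variance of each gene from below by a constant $\nu$, and places no bound on the spectral density. Since each replicate supplies only one response, they end by suggesting that stationarity could be used to extract more from the series. The group lasso estimator of \citet{bsm2015} also uses one response per replicate. With $k$ regulators per gene, such a regression has squared error of order $\{kd+k\log(ep/k)\}/n$, the usual rate under group sparsity \citep{lounici2011}.

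Later work has shown how to use every time point that has $d$ observed predecessors. \citet{bm2015} did so for the lasso, under bounds on the spectral density. \citet{tu2024} showed, with no mixing condition, that least squares on many trajectories behaves as if all responses were independent. For known regulators and $n\gtrsim kd$, this gives the rate $kd/\{n(T-d)\}$. These methods condition on the first $d$ time points, and so they gain nothing when $d=T-1$.

On the other hand, the literature on Toeplitz covariance matrices suggests that a very large gain is available \citep{burg1982,cai2013}. \citet{eldar2020} proved that a number of replicates polylogarithmic in $T$ suffices to estimate such a matrix, with an error that is small relative to its largest eigenvalue. This yields a good predictor if the matrix is well conditioned. They left the study of finer error measures, including the relative Loewner order, as an open direction.

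In this paper, we determine how much stationarity is worth under the conditional variance condition of \citet{sm2010}. We consider Gaussian models with variances at most one, innovation covariance at least $\nu I$ with $\nu\le1/2$, and $3\le k\le p$. The minimax relative excess prediction error for a given gene is shown to be of order
\begin{equation}\label{rate}
\frac{D}{n(T-d)},\qquad
D=kd\,\min\left\{1,\frac{k\log(1/\nu)}{\log\{T/(T-d)\}}\right\}+k\log\frac{ep}{k},
\end{equation}
whenever $n$ exceeds a constant multiple of $D$. For $d=T-1$ and fixed $k$ and $\nu$, this has two consequences: (i) the model can be learned from order $T/\log T+\log p$ replicates, which may be fewer than the number of lags, and (ii) no method, including exact maximum likelihood, does better in the worst case. If $k\log(1/\nu)\ge\log T$, even the logarithmic gain disappears. To our knowledge, neither bound was previously known.

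Section \ref{model} defines the model and the estimator, and establishes the stability property of the Yule--Walker equations behind the upper bound. Section \ref{results} constructs the network behind the lower bound and gives consequences for the number of replicates. Limitations are discussed in section \ref{disc}. The main theorem is stated formally and proved in the Appendix.

\section{Model and Methods}\label{model}

\subsection{Stationary Graphical Granger Models}\label{class}

Throughout, $3\le k\le p$, $1\le d<T$ and $0<\nu\le1/2$. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line. Let $\mathcal M$ be the class of centered stationary processes in $\R^p$ of the form
\[
X^t=A^1X^{t-1}+\dots+A^dX^{t-d}+\varepsilon^t,\qquad \varepsilon^t\ \text{i.i.d.}\ N(0,\Omega),
\]
that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The model is stable: $\det(I-\sum_jA^jz^j)\ne0$ for $|z|\le1$.
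\item[(A2)] $\Var(X_i^t)\le1$ for all $i$, and $\Omega\succeq\nu I$.
\item[(A3)] Each gene $i$ has at most $k$ \emph{regulators}, that is, genes $l$ (possibly $l=i$) with $A^j_{il}\ne0$ for some $j$.
\end{enumerate}
For diagonal $\Omega$, the second part of (A2) is the conditional variance condition of \citet{sm2010}. The first part fixes the scale.

We observe $n$ independent copies of $(X^1,\dots,X^T)$. Fix a target gene $i$, let $Z^t$ stack $X^{t-1},\dots,X^{t-d}$, and write $X_i^t=\theta^\top Z^t+\varepsilon_i^t$. With $\Sigma=\Cov(Z^t)$ and $\sigma^2=\Omega_{ii}$, the loss of an estimate $\vartheta$ is
\[
\mathcal L(\vartheta)=\|\vartheta-\theta\|_\Sigma^2/\sigma^2,\qquad \|h\|_\Sigma^2=h^\top\Sigma h .
\]
This is the relative excess of its mean squared prediction error on a new replicate. We use the abbreviations
\[
m=T-d,\qquad L=\log(1/\nu),\qquad \lambda=\log(T/m),\qquad g=\min\{1,kL/\lambda\},
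\]
so that $D=kdg+k\log(ep/k)$. Here $m$ is the number of time points with a complete set of predecessors.

\subsection{Constrained Least Squares}\label{est}

The estimator uses the autocovariances of the whole series to restrict the coefficients, and then uses the last $m$ time points to choose among the remaining values. Relaxed Yule--Walker constraints were used earlier, in a different form, by \citet{han2015}.

Split the replicates into two halves. As only constants are affected, we write $n$ for the size of either half. Fix a set $S\ni i$ of $q=\min\{k+1,p\}$ genes, and restrict $X^t$, $Z^t$ and $\Sigma$ to $S$. From the first half, form the matrix Laurent polynomial
\[
\hat H(z)=\frac1n\sum_{\text{replicates}}\ \sum_{s,t=1}^T\frac{X^s(X^t)^\top z^{s-t}}{\max\{T-|s-t|,\,m\}},\qquad H=\E\hat H .
\]
Write $[F]_s$ for the coefficient of $z^s$ in $F$. Then $[H]_s=\E X^t(X^{t-s})^\top$ for $|s|\le d$. Errors are measured on a grid slightly inside the unit circle:
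\[
z_l=e^{(-1+\pi\ii l)/T},\quad l=1,\dots,2T,\qquad \|F\|_*=\frac1{2T}\sum_l\|F(z_l)\|_{\rm F}.
\]

For $\vartheta=(\vartheta_1,\dots,\vartheta_d)\in\R^{qd}$, define the row vector $a_\vartheta(z)=\mathbf e_i^\top-\sum_j\vartheta_j^\top z^j$, where $\mathbf e_i$ is the coordinate vector of gene $i$. If $g=1$, let $\mathcal F=\R^{qd}$. If $g<1$, let $\mathcal F$ consist of those $\vartheta$ for which some real matrix Laurent polynomial $H'$, with powers $|s|<T$, satisfies
\begin{equation}\label{constraint}
\|H'-\hat H\|_*\le\gamma,\qquad [a_\vartheta H']_s=0,\quad s=1,\dots,d .
\end{equation}
The tuning parameter $\gamma$ is chosen in the next subsection. The set $\mathcal F$ is closed, because $H'$ ranges over a compact set. The estimate is found in two steps.
\begin{enumerate}
\item For each $S$, let $\hat\theta_S$ minimize $\sum_{\text{replicates}}\sum_{t=d+1}^T(X_i^t-\vartheta^\top Z^t)^2$ over $\vartheta\in\mathcal F$, using the first half. Set $\hat\theta_S=0$ if there is no minimizer. Coefficients of genes outside $S$ are zero.
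\item Let $\hat\theta$ be the candidate $\hat\theta_S$ for which the same sum of squares is smallest on the second half.
\end{enumerate}

\subsection{Choice of the Constraint Level}\label{tuning}

The spectral density may be very large at some frequencies. The norm $\|\cdot\|_*$ averages over frequencies, and can therefore be controlled by the variances alone.

\begin{lemma}\label{lem:spec}
$\E\|\hat H-H\|_*\le C_*\,q(1+\lambda)/\sqrt n$ for a universal constant $C_*$.
\end{lemma}

\begin{proof}
For an interval $I\subset[1,T]$, put $\tilde X_I(z)=\sum_{t\in I}X^tz^t$. By Parseval's identity, the grid averages of $\E\|\tilde X_I(z_l)\|^2$ and $\E\|\tilde X_I(1/z_l)\|^2$ are at most $e^2q|I|$. A centered Gaussian vector satisfies $\E\|\xi\|^4\le3(\E\|\xi\|^2)^2$. By Cauchy--Schwarz, the average over replicates of $\tilde X_I(z)\tilde X_{I'}(1/z)^\top$ therefore differs from its mean by at most $Cq\sqrt{|I||I'|/n}$ in expected $\|\cdot\|_*$ norm.

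We now express $\hat H$ through such products. For $x=1,\dots,T$,
\[
\frac1{\max\{x,m\}}=\frac1T+\sum_{j=2}^T(w_j-w_{j+1})(j-x)_+,\qquad w_j=\frac{I\{m<j\le T\}}{j(j-1)},
\]
and $\sum_jj^2|w_j-w_{j+1}|\le C(1+\lambda)$. Take $x=T-|s-t|$. The term $1/T$ contributes at most $Cq/\sqrt n$. For the other terms, $(j-x)_+=(j-T+s-t)_++(j-T+t-s)_+$, and
\[
\sum_{s,t}(j-T+s-t)_+X^s(X^t)^\top z^{s-t}=\sum_{b=1}^{j-1}\tilde X_{(T-b,T]}(z)\,\tilde X_{[1,j-b]}(1/z)^\top .
\]
The same holds with $s$ and $t$ exchanged. So the $j$th term contributes at most $Cqj^2|w_j-w_{j+1}|/\sqrt n$, and summing over $j$ gives the result.
\end{proof}

We set $\gamma=50C_*q(1+\lambda)/\sqrt n$, so that $\|\hat H-H\|_*\le\gamma$ with probability at least $0.98$.

\subsection{Effective Dimension of the Constraint Set}\label{dimension}

Under (A2), the Yule--Walker equations can be badly conditioned. The next lemma shows that their instability is confined to order $D$ directions.

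\begin{lemma}\label{lem:dim}
Suppose that $g<1$ and that $S$ contains the regulators of gene $i$. There is a nonrandom family $\mathcal U$ of at most $e^{CD}$ subspaces of $\R^{qd}$, each of dimension at most $CD$, with the following property. If $\|\hat H-H\|_*\le\gamma$, then $\theta\in\mathcal F$, and for every $\vartheta\in\mathcal F$ the error $h=\vartheta-\theta$ can be written as $h=u+v$, where $u$ lies in a member of $\mathcal U$ and
\begin{equation}\label{remainder}
\lambda\|v\|_\Sigma\le C\sqrt{D/(nm)}\,(\sigma+\|h\|_\Sigma).
\end{equation}
\end{lemma}

\begin{proof}
Since $g<1$, we have $\lambda>kL\ge3\log2$. Hence $T\le2d$, $q\le C\lambda$ and $D\ge k^2dL/\lambda\ge T/\lambda$. Put $K=e^{\lambda/10}$.

\emph{Step 1: few grid points are badly conditioned.} Let $f$ be the spectral density of the genes in $S$, which is continuous and positive definite by (A1). Integrals below are over the unit circle with total mass one. By the formula of \citet{wm1957}, $\int\log\det f$ is the log-determinant of the covariance of these genes given their own past. This covariance is at least $\nu I$, so $\int\log\det f\ge-qL$. Also $\int\tr f\le q$.

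Let $f_0$ be the smaller of $1$ and the least eigenvalue of $f$. Since $x-\log x\ge\log^+(1/x)$ for $x>0$,
\[
\int\log(1/f_0)\le\int(\tr f-\log\det f)\le3qL .
\]
Let $O$ be the outer function on the unit disc with $|O|^2=f_0$ on the circle. Then $\log|O|^{-2}$ is the Poisson integral of $\log(1/f_0)\ge0$. The average of the Poisson kernels at $z_1,\dots,z_{2T}$ is at most $(1+e^{-2})/(1-e^{-2})<2$. Therefore the nonrandom set
\[
E=\{l:|O(z_l)|<1/K\}\quad\text{satisfies}\quad |E|\le CTqL/\lambda .
\]

For any $\vartheta$, the function $F=a_\vartheta O$ is bounded and analytic in the disc, and
\[
\sum_{j\ge0}\|[F]_j\|^2\le\int a_\vartheta fa_\vartheta^*=\sigma^2+\|h\|_\Sigma^2 .
\]
Group the coefficients of $F$ modulo $2T$. Parseval's identity and Cauchy--Schwarz then show that the grid average of $\|F(z_l)\|^2$ is at most $(1-e^{-4})^{-1}\sum_j\|[F]_j\|^2$. Consequently
\begin{equation}\label{offE}
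\frac1{2T}\sum_{l\notin E}\|a_\vartheta(z_l)\|^2\le2K^2(\sigma^2+\|h\|_\Sigma^2).
\end{equation}

\emph{Step 2: splitting the Yule--Walker error.} The $s$th block of $\Sigma h$, written as a row, is $-[a_\vartheta H]_s$. In particular $\theta\in\mathcal F$, as seen by taking $H'=H$. Now let $\vartheta\in\mathcal F$, take $H'$ from \eqref{constraint}, and put $\Delta=H'-H$. Then $\|\Delta\|_*\le2\gamma$. The powers in $a_\vartheta\Delta$ lie strictly between $-T$ and $T+d$, so
\begin{equation}\label{split}
(\Sigma h)_s=[a_\vartheta\Delta]_s=\frac1{2T}\sum_la_\vartheta(z_l)\Delta(z_l)z_l^{-s},\qquad s=1,\dots,d .
\end{equation}

The set $E'=\{l:\|\Delta(z_l)\|_{\rm F}>2\gamma K\}$ has at most $2T/K$ elements. Take real parts in \eqref{split} and write $\Sigma h=y+y'$, where $y$ collects the terms with $l\in E\cup E'$. Then $y$ lies in a real subspace $\mathcal B(E')$ of dimension at most $2q|E\cup E'|$, which depends only on $E$ and $E'$. By Parseval's identity, \eqref{offE} and $|z_l^{-s}|\le e$,
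\[
\|y'\|\le8\gamma K^2(\sigma+\|h\|_\Sigma).
\]

\emph{Step 3: inverting $\Sigma$.} By (A2), $\det\Sigma\ge\nu^{qd}$ and $\tr\Sigma\le qd$. As in Step 1, the span $\mathcal S$ of the eigenvectors of $\Sigma$ with eigenvalues below $K^{-2}$ has dimension at most $CqdL/\lambda$. Let $v$ be the component of $\Sigma^{-1}y'$ orthogonal to $\mathcal S$. Then $\|v\|_\Sigma\le K\|y'\|$, and $u=h-v$ lies in $\Sigma^{-1}\mathcal B(E')+\mathcal S$.

Let $\mathcal U$ consist of these subspaces, as $E'$ ranges over all sets of at most $2T/K$ indices. Their dimensions are at most $C(q^2TL/\lambda+qT/K)\le CD$. The logarithm of their number is at most $(2T/K)\log(eK)\le CD$. Finally, $\lambda\gamma K^3\le C\lambda^3K^3/\sqrt n$, while $D/m\ge K^{10}/\lambda$ and $\lambda^7\le CK^4$. This proves \eqref{remainder}.
\end{proof}

\section{Results}\label{results}

\subsection{Analysis of a Feedback Network}\label{network}

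We now construct a network in which the early time points are of little use. Its input is a white signal $W$, acting after a long delay, plus a very weak signal that carries the unknown coefficients. A chain of self-regulating genes encodes this input with great precision on a narrow band of frequencies. The precision can be used only when the relevant values of $W$ are observed, which happens at the end of the series.

The band width has a simple informal explanation. By (A2), each gene conveys at most $L/2$ nats per time step. Amplifying the information at one frequency by $T/m$ costs about $\lambda/2$ nats. So $k$ genes can cover a fraction of order $kL/\lambda$ of all frequencies. The use of feedback to obtain exponential precision with bounded power is due to \citet{sk1966}; see also \citet{elia2004}. We implement it with the normalized lattice filter of \citet{gm1975}.

\paragraph{Parameters.} Let
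\[
r=\min\{\lfloor k/3\rfloor,\lceil\lambda\rceil\},\quad \mu=10+\frac\lambda r,\quad \alpha=\frac{\min\{1,L/\mu\}}{600},\quad M_0=\lceil\mu/\alpha\rceil,\quad M=rM_0 .
\]
Then $cg\le\alpha\le g$, $1/\alpha\le C(1+\lambda)$ and $M\le C(1+\lambda)^2$. Put $J=\lfloor d/2\rfloor$. Since $\lambda\le\log(d+1)$, there is a universal $d_0$ such that
\begin{equation}\label{room}
\alpha J/\pi-M\ge\alpha d/8\ge1\qquad\text{for }d\ge d_0 .
\end{equation}
We assume $d\ge d_0$ in this subsection, and set $t_0=d-M+1$ and $k'=k-r-1\ge k/3$.

Divide the \emph{stages} $j=1,\dots,M$ into $r$ consecutive blocks of length $M_0$. A stage that lies $s$ places before the end of its block, $0\le s<M_0$, is given the gain
\[
u_j=6\alpha+\frac4{s+200}\le0.03 .
\]

\paragraph{The network.} There are $k$ genes, $W,U_1,\dots,U_{k'},Y_1,\dots,Y_r$. The processes $W$ and $U_l$, and the noises $e_1,\dots,e_r$, are independent standard Gaussian white noises. For a polynomial $P$, write $(P*x)^t=\sum_j[P]_jx^{t-j}$. The parameter is a vector $\delta=(\delta_1,\dots,\delta_{k'})$ of real polynomials with powers $1,\dots,J-M+1$. We write $\|\delta\|$ for the Euclidean norm of its coefficients. Define the input
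\[
b_0^t=W^{t-t_0}+V^t,\qquad V=\sum_l\delta_l*U_l .
\]
For $j=1,\dots,M$, let $\psi_j=Y_a$ if $j$ is the first stage of block $a$, and $\psi_j=\phi_{j-1}$ otherwise. Set
\begin{equation}\label{lattice}
\phi_j^t=\psi_j^t\cosh u_j+b_{j-1}^t\sinh u_j,\qquad b_j^{t+1}=\psi_j^t\sinh u_j+b_{j-1}^t\cosh u_j .
\end{equation}
The signals $\phi_j,\psi_j,b_j$ are linear combinations of genes, and are not additional genes. The equation of gene $Y_a$ is
\begin{equation}\label{gene}
\phi_{aM_0}^t=e_a^t,\qquad a=1,\dots,r .
\end{equation}
By induction, $\phi_j$ is a filter of $(Y,b_0)$ with lags at most $j-1$. Let $Q_j$ and $B_j$ be the polynomials that act on $b_0$ in $\phi_j$ and in $b_j$, respectively.

\begin{lemma}\label{lem:class}
Equations \eqref{gene} define a stable VAR of order at most $d$ with independent innovations. If $\|\delta\|\le1/2$, this network satisfies (A1)--(A3) after each $Y_a$ is multiplied by $\sqrt{4/5}$.
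\end{lemma}

\begin{proof}
The only gene that enters $\phi^t_{aM_0}$ at lag zero is $Y_a$. Its coefficient is $1/\sigma=\prod\cosh u_j$, where the product is over one block. The largest lag is $t_0+M-1=d$. So \eqref{gene} is a VAR equation with innovation $\sigma e_a^t$.

The system is triangular. Its diagonal entry for $Y_a$ is the polynomial $P$ obtained by applying
\begin{equation}\label{transfer}
(P,B)\mapsto\bigl(P\cosh u_j+B\sinh u_j,\ z(P\sinh u_j+B\cosh u_j)\bigr)
\end{equation}
over one block, starting from $(1,0)$. For $|z|\le1$, this map does not decrease $|P|^2-|B|^2$. Hence $|P|\ge1$ on the closed disc, and the model is stable.

Equations \eqref{lattice} are equivalent to the rotation
\begin{equation}\label{rotation}
\psi_j^t=\phi_j^t\sech u_j-b_{j-1}^t\tanh u_j,\qquad b_j^{t+1}=\phi_j^t\tanh u_j+b_{j-1}^t\sech u_j .
\end{equation}
Let $\xi^t=(b_1^t,\dots,b_{M-1}^t)$. Applying \eqref{rotation} for $j=M,\dots,1$ maps $(\xi^t,b_0^t,e^t)$ orthogonally onto $(\xi^{t+1},b_M^{t+1},Y^t)$. For $\delta=0$, the law $N(0,I)$ is therefore invariant for $\xi^t$. The stationary chain with this law solves \eqref{gene}, and by stability it is the unique stationary solution. It follows that
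\begin{equation}\label{white}
\text{for $\delta=0$, the entries of $\xi^t$ and of all $Y^s$ with $s<t$ are i.i.d.\ $N(0,1)$.}
\end{equation}

For general $\delta$ we have $Y=Y^\circ+R*V$, where $Y^\circ$ is the solution for $\delta=0$ and $R$ is the causal transfer function from $b_0$ to $Y$. Since $Y^\circ$ is standard white noise, each entry of $R$ has modulus at most one on the circle. Thus $\Var(Y_a^t)\le1+\|\delta\|^2\le5/4$.

Finally, over one block,
\[
\sum u_j^2\le72\alpha^2M_0+32/199\le144\alpha\mu+L/4\le L/2 .
\]
As $\cosh^2u\le e^{u^2}$, we get $(4/5)\sigma^2\ge(4/5)\sqrt\nu\ge\nu$.
\end{proof}

Let $\mathcal V$ be the space of those $\delta$ whose components vanish at every $J$th root of unity $e^{\ii\omega}$ with $\alpha<|\omega|\le\pi$. The number of $J$th roots of unity with $|\omega|\le\alpha$ is within one of $\alpha J/\pi$. Counting constraints and using \eqref{room} gives
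\begin{equation}\label{D1}
k'\alpha d/8\le D_1:=\dim\mathcal V\le k'\alpha d\le D .
\end{equation}

\begin{lemma}\label{lem:amp}
Let $\delta\in\mathcal V$ and $\eta=Q_M\delta$. Then
\[
\|\delta\|^2\le\frac{\alpha m}{rT}\|\eta\|^2,\qquad
\sum_{j=1}^M\|Q_j\delta\|^2+\sum_{a=1}^r\{m+(r-a)M_0\}\|Q_{aM_0}\delta\|^2\le Cm\|\eta\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $z=e^{\ii\omega}$ with $|\omega|\le\alpha$. In block $a$, the pair $(Q_j,B_j)$ follows \eqref{transfer}, starting from $(0,B_{(a-1)M_0})$, where $B_0=1$. Put $x=Q+B$, $y=Q-B$ and $\rho=|y|/|x|$. At the start of a block, $\rho=1$.

A stage with gain $u$ first replaces $(x,y)$ by $(e^ux,e^{-u}y)$, and then multiplies $B$ by $z$. If $\rho\le1$, the second operation changes each coordinate by at most $\alpha e^u|x|$. Since $6\alpha\le u\le0.03$, the new values satisfy
\[
|x_{\rm new}|\ge(1-\alpha)e^u|x|\ge e^{u/2}|x|,\qquad
\rho_{\rm new}\le\frac{e^{-2u}\rho+\alpha}{1-\alpha}\le\Bigl(1-\frac u2\Bigr)\max\Bigl\{\rho,\frac12\Bigr\}.
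\]
The gains in a block sum to at least $6\mu\ge60$. Thus $|Q|\le|x|$ throughout, and at the end of each block $\rho\le1/2$, which gives $|Q|,|B|\ge|x|/4$.

Define, with the sum taken over one block,
\[
\Lambda=\frac14\exp\Bigl(\frac12\sum u_j\Bigr)\ge\frac14e^{3\mu}\Bigl(\frac{M_0}{200}\Bigr)^2\ge e^\mu M_0^2 .
\]
The preceding inequalities give, for $0\le s<M_0$,
\[
|Q_M|^2\ge|Q_M|\ge\Lambda^r\ge M_0e^{10r+\lambda}\ge\frac{rT}{\alpha m},\qquad
|Q_{aM_0-s}|\le4\Bigl(\frac{200}{s+200}\Bigr)^2\Lambda^{a-r}|Q_M| .
\]

Each $Q_j\delta$ has its powers in $1,\dots,J$. So $\|Q_j\delta\|^2$ is the average of $|Q_j(z)|^2\|\delta(z)\|^2$ over the $J$th roots of unity, and only roots with $|\omega|\le\alpha$ contribute. The first bound on $Q_M$ gives the first claim. The second claim follows by summing over $s$ and $a$, since $\Lambda\ge2M_0$.
\end{proof}

We next bound the information in one replicate. Given the entire trajectory of $U$, the vector $(Y^t,W^t)_{1\le t\le T}$ is Gaussian. Its mean is $\mathbf s_\delta=((R*V)^t,0)_{1\le t\le T}$, and its covariance $\mathbf C$ is nonsingular and does not depend on $\delta$. Put
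\[
\kappa(\delta)=\E\,\mathbf s_\delta^\top\mathbf C^{-1}\mathbf s_\delta .
\]
Let $\eta_1,\dots,\eta_{D_1}$ be an orthonormal basis of $Q_M\mathcal V$. For $\tau>0$ and independent uniform signs $\chi_s$, define a random $\delta\in\mathcal V$ by
\begin{equation}\label{prior}
Q_M\delta=\eta=\tau\sum_{s=1}^{D_1}\chi_s\eta_s .
\end{equation}

\begin{lemma}\label{lem:info}
Under \eqref{prior}, $\E_\chi\kappa(\delta)\le CmD_1\tau^2$.
\end{lemma}

\begin{proof}
Write $V=V_-+V_+$, where $V_-$ is the restriction of $V$ to times $t\le t_0$. The mean $\mathbf s_\delta$ splits accordingly, and it suffices to bound the contribution of each part.

\emph{Early input.} The mean due to $V_-$ is $\mathcal KV_-$, where $\mathcal K$ is a linear map of rank at most $rT$. The unobserved values $(W^{t-t_0})_{t\le t_0}$ enter the observations through the same map, independently of all other noise. Hence $\mathbf C\succeq\mathcal K\mathcal K^\top$, and $\tr(\mathbf C^{-1}\mathcal K\mathcal K^\top)\le rT$.

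By Lemma \ref{lem:amp}, the coefficients of $\delta$ have covariance at most $\{\tau^2\alpha m/(rT)\}I$ under \eqref{prior}. The spectral density of $V$, averaged over $\chi$, is thus at most $k'd\tau^2\alpha m/(rT)$. The contribution of $V_-$ is at most $rT$ times this quantity, which is at most $8mD_1\tau^2$ by \eqref{D1}.

\emph{Late input.} We whiten the observations explicitly. For $t=t_0+j$ with $1\le j\le m+M-1$, put
\[
I_a^t=\phi^t_{\min\{j,aM_0\}}\ \text{ if }j>(a-1)M_0,\qquad I_a^t=Y_a^t\ \text{ otherwise}.
\]
These variables depend only on $Y$ and $b_0$ at times $t_0+1,\dots,t$. For $j<M$, the rotations \eqref{rotation} of stages $M,\dots,j+1$ map
\[
(e^t,b_j^t,\dots,b_{M-1}^t)\quad\text{orthogonally onto}\quad(I^t,b_{j+1}^{t+1},\dots,b_M^{t+1}).
\]
For $j\ge M$ we have $I^t=e^t$. So the $I_a^t$ are orthonormal linear forms in $(\xi^{t_0+1},e^{t_0+1},\dots,e^T)$, and these forms do not involve the input after time $t_0$.

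Let $\mathcal T$ be the linear map that sends the observations to $(Y^{1:t_0},W^{1:T},I^{t_0+1:T})$, where $I$ is computed with $W^{t-t_0}$ in place of $b_0^t$. This map is triangular and invertible. By \eqref{white}, its output is standard Gaussian when $\delta=0$. Hence $\mathbf C^{-1}=\mathcal T^\top\mathcal T$.

The pair $(Y,b_0)=(R*V_+,V_+)$ solves the network with $e=0$ and $\xi^{t_0+1}=0$, so its variables $I_a^t$ vanish. The map $\mathcal T$, applied to $(R*V_+,0)$, omits the terms in $b_0$. Its only nonzero outputs are therefore
\[
-(Q_{\min\{j,aM_0\}}*V_+)^t=-(Q_{\min\{j,aM_0\}}*V)^t,\qquad j>(a-1)M_0 .
\]
The equality holds because the filter has degree less than $j$. In this list, stage $aM_0$ occurs $m+(r-a)M_0$ times, and every stage that does not end a block occurs once. Since $\E\{(Q_j*V)^t\}^2=\|Q_j\delta\|^2$, Lemma \ref{lem:amp} bounds the contribution of $V_+$ by $Cm\|\eta\|^2=CmD_1\tau^2$.
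\end{proof}

Thus, on average over \eqref{prior}, a whole replicate carries no more information on $\eta$ than order $m$ ordinary regression responses do. This is so even though $\eta$ consists of effects at lags at most $d/2$.

\subsection{The Number of Replicates}\label{replicates}

It is shown in the Appendix that the preceding lemmas give the rate \eqref{rate}. When all lags are allowed, this determines the sample size.

\begin{corollary}\label{cor}
Let $d=T-1$ and $0<\epsilon\le c$. The least $n$ for which some estimator has $\mathcal L\le\epsilon$ with probability at least $0.9$, for every model in $\mathcal M$, is within universal constant factors of
\[
\frac1\epsilon\left[kT\min\left\{1,\frac{k\log(1/\nu)}{\log T}\right\}+k\log\frac{ep}k\right].
\]
\end{corollary}

\begin{proof}
Sufficiency is part (i) of the theorem in the Appendix. For necessity, apply part (ii) with $n=\lfloor c_0D/(2\epsilon)\rfloor$, which is at least $D$ when $\epsilon\le c_0/4$. Fewer replicates cannot do better, since replicates may be ignored.
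\end{proof}

The corollary also settles a block version of the question of \citet{eldar2020} on the Loewner order. Let $\Gamma$ be the block Toeplitz covariance of $(X^1,\dots,X^T)$, and suppose that $(1-\epsilon)\Gamma\preceq\hat\Gamma\preceq(1+\epsilon)\Gamma$. After whitening $(\varepsilon_i^T,Z^T)$, one sees that the predictor computed from $\hat\Gamma$ has $\mathcal L\le\epsilon^2/(1-\epsilon)^2$. Take $p=k=3$ and $\nu=1/T$. For small $\epsilon$, such an estimate then requires $cT/\epsilon^2$ replicates, which is the order needed for a covariance matrix with no structure. Even for $\nu=1/2$, it requires $cT/(\epsilon^2\log T)$ replicates.

\subsection{Comparison with Bounded Spectral Densities}\label{bounded}

The limit in Corollary \ref{cor} cannot be seen under the usual spectral assumptions. We record this for comparison. The argument is the standard one for averaged autocovariances \citep{cai2013,eldar2020}.

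\begin{proposition}\label{prop}
Let $d=T-1$, and consider the models in $\mathcal M$ whose spectral density has all its eigenvalues in $[1/\kappa_0,\kappa_0]$. If $n\ge C\{k^2\kappa_0^4\log^3(eT)+k\log(ep/k)\}$, then some estimator satisfies, with probability at least $0.9$,
\[
\mathcal L\le C\{k^2\kappa_0^4\log(eT)+k\log(ep/k)\}/n .
\]
\end{proposition}

\begin{proof}
Let $S$ contain the regulators, and put $\Delta=\hat H-H$. For $|z|=1$, each entry of $\Delta(z)$ is a centered Gaussian quadratic form, with variance at most $C\kappa_0^2n^{-1}\sum_{|s|<T}(T-|s|)^{-1}$. Thus $\E\|\Delta(z)\|_{\rm F}^2\le v_0:=Ck^2\kappa_0^2\log(eT)/n$. Such forms have exponential tails, so with probability $0.98$ we have $\|\Delta(z)\|_{\rm F}\le C\sqrt{v_0}\log(eT)\le1/(2\kappa_0)$ at all $2T$th roots of unity.

Let $\hat\Sigma$ be the block Toeplitz matrix formed from $\hat H$. Embedding $\hat\Sigma-\Sigma$ in a block circulant matrix gives $\hat\Sigma\succeq\Sigma/2$ on this event. The Yule--Walker estimate has error $\hat\Sigma^{-1}y$, where $y=([a_\theta\Delta]_s)_{1\le s\le d}$. Its squared $\Sigma$-norm is at most $4\kappa_0\|y\|^2$, and $\E\|y\|^2\le v_0\|a_\theta\|^2\le v_0\kappa_0\sigma^2$. Markov's inequality and the selection bound \eqref{holdout} complete the proof.
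\end{proof}

\section{Discussion}\label{disc}

For the Gaussian class $\mathcal M$, the suggestion of \citet{sm2010} has a precise answer. When $n\ge CD$, a replicate is worth
\[
(T-d)\max\left\{1,\frac{\log\{T/(T-d)\}}{k\log(1/\nu)}\right\}
\]
responses, up to constants, for estimating the $kd$ effects on a gene in the worst case. The first factor comes from a valid truncation of the lags. The second is all that the stationary law of the first $d$ time points can add. For fixed $k$ and $\nu$, a gain close to $T$ therefore requires a truncation well below $T$, or a further assumption such as that of Proposition \ref{prop}.

The results have several limitations. They concern prediction and estimation for one given gene. We impose neither a minimal effect size nor a decay in the number of edges with the lag, and we make no claim about exact recovery of edges. The feedback network has bounded variances, but its filter $Q_M$ grows at least like $T/m$ on the amplified band, so the lower bound does not cover classes with uniformly summable coefficients. We have not determined the rate for $k\le2$, or for $n<CD$ when $m$ is large. Finally, the estimator involves a non-convex constraint and a search over sets of regulators. Whether the rate \eqref{rate} can be attained in polynomial time remains open.

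\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{thm}[Minimax Rate under Stationarity]
There are universal constants $C_0,c_0,d_0>0$ with the following property. Let $3\le k\le p$, $1\le d<T$ and $0<\nu\le1/2$. Let $D$ be as in \eqref{rate}, put $m=T-d$, and fix a target gene.
\begin{enumerate}
\item[(i)] If $n\ge C_0D$, then for every model in $\mathcal M$, the estimator of section \ref{est} satisfies $\mathcal L(\hat\theta)\le C_0D/(nm)$ with probability at least $0.9$.
\item[(ii)] If $n\ge D$, then for every estimator $\hat\theta$ there is a model in $\mathcal M$, with diagonal $\Omega$, under which $\mathcal L(\hat\theta)\ge c_0D/(nm)$ with probability at least $1/3$.
\item[(iii)] If $n\ge D$ and $d\ge d_0$, then for every estimator there is a model in $\mathcal M$, with diagonal $\Omega$, under which the squared errors of the coefficients at lags at most $d/2$ sum to at least $c_0\sigma^2kdg/(nm)$ with probability at least $1/3$.
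\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
\emph{Concentration.} For either half of the data, and with sums over replicates and over $t=d+1,\dots,T$, put
\[
\|u\|_n^2=\frac1{nm}\sum(u^\top Z^t)^2,\qquad \zeta(u)=\frac1{nm}\sum\varepsilon_i^t\,u^\top Z^t .
\]
Fix a subspace of dimension at most $x$, where $x\ge1$. We claim that with probability at least $1-4e^{-x}$, every $u$ in it satisfies
\begin{equation}\label{conc}
\bigl|\|u\|_n^2-\|u\|_\Sigma^2\bigr|\le C\Bigl(\sqrt{\frac xn}+\frac xn\Bigr)\|u\|_\Sigma^2,\qquad
|\zeta(u)|\le C\sigma\sqrt{\Bigl(1+\frac xn\Bigr)\frac x{nm}}\ \|u\|_\Sigma .
\end{equation}

Indeed, if $\|u\|_\Sigma=1$, then $\|u\|_n^2$ is an average of $m$ variables, each distributed as $\chi_n^2/n$. By Jensen's inequality, its moment generating function is at most that of $\chi^2_n/n$. So it lies within $2\sqrt{y/n}+2y/n$ of one, except with probability $2e^{-y}$.

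Next, $\varepsilon_i^t$ is independent of the past, so $\exp\{nm(s\zeta(u)-s^2\sigma^2\|u\|_n^2/2)\}$ has mean one for each real $s$. Hence, for any $B>0$,
\[
\mathbb P\bigl\{|\zeta(u)|>\sigma\sqrt{2By/(nm)},\ \|u\|_n^2\le B\bigr\}\le2e^{-y}.
\]
Take $y=4x$ and $B=1+2\sqrt{y/n}+2y/n$. A union bound over a $1/4$-net of the unit sphere of the subspace, of size at most $9^x$, proves \eqref{conc}.

\emph{A correct set of regulators.} Let $S^*$ contain the regulators, and put $\varrho=\sqrt{D/(nm)}$. Note that $\varrho$ is small when $C_0$ is large. We claim that with probability at least $0.94$ we have $\theta\in\mathcal F$, and every $\vartheta\in\mathcal F$ satisfies, with $h=\vartheta-\theta$,
\begin{equation}\label{uniform}
\|h\|_n\ge\tfrac12\|h\|_\Sigma-C\varrho\sigma,\qquad |\zeta(h)|\le C\varrho\sigma(\|h\|_\Sigma+\varrho\sigma).
\end{equation}
If $g=1$, then $qd\le2D$, and this follows directly from \eqref{conc}.

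If $g<1$, we work on the event of Lemma \ref{lem:dim}, which has probability at least $0.98$. Apply \eqref{conc} to every member of $\mathcal U$, with $x$ a sufficiently large multiple of $D$. Apply it also to $\R^{qd}$ with $x=C\lambda D$, which is allowed because $qd\le C\lambda D$. Outside an event of probability $0.04$, the decomposition $h=u+v$ then satisfies
\[
\|u\|_n\ge\|u\|_\Sigma/\sqrt2,\quad |\zeta(u)|\le C\varrho\sigma\|u\|_\Sigma,\quad
\|v\|_n\le C\sqrt\lambda\|v\|_\Sigma,\quad |\zeta(v)|\le C\varrho\sigma\lambda\|v\|_\Sigma .
\]
Together with \eqref{remainder} and $\lambda\ge1$, these bounds give \eqref{uniform}.

Up to scaling and an additive constant, the sum of squares equals $\|h\|_n^2-2\zeta(h)$. By \eqref{uniform} it is coercive on the closed set $\mathcal F$, so a minimizer exists. Since $\theta\in\mathcal F$, the minimizer satisfies $\|h\|_n^2\le2\zeta(h)$. Applying \eqref{uniform} again gives $\|\hat\theta_{S^*}-\theta\|_\Sigma\le C\varrho\sigma$.

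\emph{Selection of the set.} Condition on the first half. There are at most $(ep/k)^k$ candidates. Apply \eqref{conc} on the second half to each line spanned by $h_S=\hat\theta_S-\theta$, with $x=Ck\log(ep/k)$. The selected candidate minimizes $\|h_S\|_n^2-2\zeta(h_S)$. So if $n\ge Ck\log(ep/k)$, then with probability at least $0.98$,
\begin{equation}\label{holdout}
\mathcal L(\hat\theta)\le C\mathcal L(\hat\theta_{S^*})+Ck\log(ep/k)/(nm).
\end{equation}
This proves (i).
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
We treat the two terms of $D$ separately.

\emph{The term $kdg$.} Let $d\ge d_0$. Use the network of section \ref{network} with target gene $Y_r$, and let the other $p-k$ genes be independent standard white noises. Draw $\delta$ from \eqref{prior} with $\tau^2=c_1/(nm)$, where $c_1$ is a small universal constant. Since $D_1\le D\le n$, Lemma \ref{lem:amp} gives $\|\delta\|^2\le c_1\le1/4$. By Lemma \ref{lem:class}, every such model lies in $\mathcal M$ after rescaling the $Y_a$.

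Let $\theta_U$ denote the effects of the genes $U_l$ on the target. The rescaling changes neither $\mathcal L$ nor $\theta_U/\sigma$, so we ignore it. By \eqref{gene}, $\theta_U=-\sigma\eta$, where $\sigma$ does not depend on $\delta$. These effects occur at lags at most $J\le d/2$.

Revealing the trajectory of $U$ can only increase a Kullback--Leibler divergence. So the law of the data under $\delta$ has divergence at most $n\kappa(\delta)/2$ from its law under $\delta=0$. By Lemma \ref{lem:info} and the independence of the signs, the mutual informations satisfy
\[
\sum_sI(\chi_s;\text{data})\le I(\chi;\text{data})\le\frac n2\,\E_\chi\kappa(\delta)\le Cc_1D_1 .
\]
Given an estimator, let $\hat\eta$ be $-\hat\theta_U/\sigma$ restricted to lags at most $J$. Let $\hat\chi_s$ be the sign of $\langle\hat\eta,\eta_s\rangle$, and let $N$ count the indices with $\hat\chi_s\ne\chi_s$. By Pinsker's inequality,
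\[
\mathbb P(\hat\chi_s\ne\chi_s)\ge\tfrac12-\sqrt{I(\chi_s;\text{data})/2}.
\]
For small $c_1$, this gives $\E N\ge0.45D_1$, and hence $\mathbb P(N\ge D_1/10)\ge0.38$. On that event,
\begin{equation}\label{coef}
\|\hat\eta-\eta\|^2\ge\tau^2D_1/10\ge c\,kdg/(nm).
\end{equation}
These probabilities are averages over $\chi$, so some value of $\chi$ attains the bound. This proves (iii).

To pass to $\mathcal L$, fix $h=\hat\theta-\theta$ and consider a new replicate. Genes outside the network only add to $\Var(h^\top Z^T)$, and may be dropped. Write $h=(h_U,h')$, where $h'$ acts on $(Y,W)$ and is extended by zeros to times $1,\dots,T$. Put $v=h'^\top\mathbf Ch'$. Conditioning on $U$ gives
\[
\|h\|_\Sigma^2\ge v+\E(h_U^\top Z_U^T+h'^\top\mathbf s_\delta)^2,\qquad \E(h'^\top\mathbf s_\delta)^2\le v\,\kappa(\delta).
\]
Since $U$ is standard white noise, the triangle inequality and Cauchy--Schwarz yield
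\[
\|h_U\|\le(\|h\|_\Sigma^2-v)^{1/2}+\{v\kappa(\delta)\}^{1/2}\le\{1+\kappa(\delta)\}^{1/2}\|h\|_\Sigma .
\]
Therefore $\mathcal L(\hat\theta)\ge\|\hat\eta-\eta\|^2/\{1+\kappa(\delta)\}$. Moreover, $\mathbb P_\chi\{\kappa(\delta)>1\}\le Cc_1D_1/n\le0.04$ for small $c_1$. Together with \eqref{coef}, this shows that some model has $\mathcal L(\hat\theta)\ge c\,kdg/(nm)$ with probability at least $1/3$.

\emph{The term $k\log(ep/k)$.} This part is standard. There is a set of at least $\max\{4,e^{ck\log(ep/k)}\}$ unit vectors in $\R^{p-1}$, each with at most $k$ nonzero entries, whose mutual distances are at least $c$. When $k\log(ep/k)$ is large, this is the sparse Varshamov--Gilbert lemma \citep[Lemma 4.10]{massart2007}. Otherwise, four signed coordinate vectors suffice. Rescale these vectors to a common squared length $\|\beta\|^2=c_1k\log(ep/k)/(nm)\le1/2$.

Let all genes other than $i$ be independent standard white noises, and put
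\[
X_i^t=\beta^\top X_{-i}^{t-d}+\varepsilon_i^t,\qquad \sigma^2=1-\|\beta\|^2 .
\]
These models belong to $\mathcal M$ and have $\Sigma=I$. The values $X_i^1,\dots,X_i^d$ are i.i.d.\ $N(0,1)$ and independent of all other observations. So the divergence between two of the models is $nm\|\beta-\beta'\|^2/(2\sigma^2)\le4c_1k\log(ep/k)$. For small $c_1$, Fano's inequality shows that any rule misidentifies $\beta$ with probability at least $1/3$ under some model. Applying this to the nearest $\beta$ gives $\mathcal L(\hat\theta)\ge ck\log(ep/k)/(nm)$ with that probability.

If $d<d_0$, then $kdg\le d_0k\log(ep/k)$, and the second bound alone proves (ii). Otherwise we use the larger of the two bounds.
\end{proof}

\end{document}
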